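\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Frac}{Frac}
\DeclareMathOperator{\trdeg}{trdeg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Differential transcendence of the beta median, and a smooth form of
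Hilbert's thirteenth problem for the incomplete beta function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the median of $\mathrm{Beta}(a,b)$, as a function of real $a,b>0$,
satisfies no algebraic partial differential equation, and that the gamma median
satisfies no algebraic ordinary differential equation. Hence the beta median is on
no open set a finite superposition of $C^\infty$ functions of one variable and
arithmetic operations. We then prove that the binomial tail with real parameters,
$I_x(a,b)$, is on no open set a finite superposition of $C^\infty$ functions of two
variables, even if algebraic functions of any number of variables and nondegenerate
implicit equations are admitted. Likewise ${}_rF_s$ with $s\ge1$ and $r\le s+1$, as
a function of its argument and all its parameters, cannot be built from $C^\infty$
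functions of fewer variables. At integer parameters, a formula of the respective
kind which stays smooth at infinite sample size approximates the beta median, or the
central binomial tail, to a finite order only.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X\sim\Bin(N,p)$, $q=1-p$, and $b(k;N,p)=\binom Nkp^kq^{N-k}$. For
$1\le\nu\le N$, compare the two sums
\[
\begin{aligned}
 \sum_{k\ge\nu}(k-Np)\,b(k;N,p)&=\nu q\,b(\nu;N,p),\\
 \sum_{k\ge\nu}b(k;N,p)&=I_p(\nu,N-\nu+1).
\end{aligned}
\]
The first is De~Moivre's identity \cite{diaconis_zabell}. Its right side is built by
arithmetic from three functions of one variable: $\exp$, $\log$ and $\Gamma$. The
second brings in a new function of three variables, the regularised incomplete beta
function. Elezovi\'c \cite{elezovic} reduced every odd absolute central moment of
$X$ to these two objects, expanded the tail at the centre, and deduced a
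second-order expansion of the beta median.

Behind that work, and behind the approximations of Peizer and Pratt
\cite{peizer_pratt}, Kerman \cite{kerman} and Lyon \cite{lyon_simple,lyon_gamma},
lies the presumption that neither the tail nor the median has a closed form. We
prove this for a notion of closed form which does not depend on a list of admitted
special functions. It is the notion of Hilbert's thirteenth problem \cite{hilbert},
taken in the smooth category: \emph{every} $C^\infty$ function of fewer variables
may be used. We also admit algebraic functions of any number of variables, and
nondegenerate implicit equations (Section~\ref{sec:formulae}).

The first result concerns the median (Section~\ref{sec:median}). For $0<\lambda<1$
define $m_\lambda(a,b)$ by $I_{m_\lambda}(a,b)=\lambda$. Then
\[
 \partial_a^i\partial_b^j\,m_\lambda\quad(i,j\ge0)
 \quad\text{are algebraically independent over }\R(a,b).
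\]
So no finite formula made of smooth functions of one variable gives the beta median
on an open set, even if it uses $\Gamma$ and the gamma median. The gamma quantiles
also satisfy no algebraic differential equation. For fixed $b$, the function
$a\mapsto m_\lambda(a,b)$ satisfies one exactly when $b$ is an integer.

The second result concerns the tail (Section~\ref{sec:tail}): on no open set is
$I_x(a,b)$ a finite superposition of smooth functions of two variables. The
classical way to prove such a statement, due to Hilbert and Ostrowski
\cite{ostrowski}, is to show that the function satisfies no algebraic differential
equation. It is not available here, since $I_x(a,b)$ satisfies a linear equation in
$x$. We use that equation as the obstruction, by showing that its characteristic
direction is transversal to all those which a superposition can contribute. The same
argument shows that, for $s\ge1$ and $r\le s+1$,
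\[
 {}_rF_s(a_1,\dots,a_r;b_1,\dots,b_s;x)
\]
needs all of its $r+s+1$ variables. Kummer's function needs three, and Gauss's needs
four.

The third result returns to integer parameters (Section~\ref{sec:central}). On a
discrete set anything can be interpolated, so some regularity at infinity has to be
assumed. We assume that the formula stays smooth as the reciprocal of the sample
size, or of its square root, tends to zero. No such formula in functions of two
variables reproduces the central tail expansion of \cite{elezovic} to all orders,
and no such formula in functions of one variable does so for the beta median.

Finally (Section~\ref{sec:ladder}), a truncated polynomial moment of the binomial,
continued to real parameters, has a closed form exactly when the full moment
vanishes identically. Among the central moments, De~Moivre's case is the only one.

Throughout, \emph{smooth} means $C^\infty$, \emph{analytic} means real analytic, and
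$(z)_j=z(z+1)\cdots(z+j-1)$. An \emph{algebraic differential equation} is a nonzero
polynomial relation between the variables, the function, and finitely many of its
partial derivatives. We write $P[g]$ for the value of a differential polynomial $P$
at $g$. We use H\"older's theorem \cite{holder} that $\Gamma$ satisfies no algebraic
differential equation.

\section{Formulae}\label{sec:formulae}

Let $U\subset\R^n$ be open and nonempty. A \emph{formula} for a function $g$ on $U$
is a list $u_1,\dots,u_M$ of smooth functions on $U$, in which $u_1,\dots,u_n$ are
the coordinates and $u_M=g$, together with equations
\begin{equation}\label{eq:formula}
 u_i=\varphi_i(v_i),\qquad n<i\le M .
\end{equation}
Here $v_i$ is a tuple of members of the list, and the \emph{block} $\varphi_i$ is
smooth near $v_i(U)$. We require the Jacobian matrix of
$(u_i-\varphi_i(v_i))_{i>n}$ with respect to $(u_i)_{i>n}$ to be invertible along
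the solution.

If each $v_i$ contains only members preceding $u_i$, the Jacobian is unipotent and
the formula is an ordinary superposition. The general case includes implicit
equations, since $G(u)=0$ can be written as $u=u-G(u)$. Formulae may be substituted
into one another, the new Jacobian being block triangular. A formula may also be
solved for one of its variables where the corresponding derivative is nonzero, the
new Jacobian having nonzero Schur complement.

A block is of \emph{finite type} if it is analytic on a connected open set and its
derivatives of all orders generate a field of finite transcendence degree over $\R$.
Polynomials, algebraic functions and elementary functions of any number of variables
are of finite type. A \emph{$d$-formula} is a formula in which every block either is
of finite type or has at most $d$ variables.

We always replace the functions in a formula by their Taylor series at one point.
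This respects sums, products and the chain rule, and it places all of them in an
integral domain. For a block $\varphi$ with argument $v$ we write $\varphi_\alpha$
for the Taylor series of $(\partial^\alpha\varphi)(v)$.

The two lemmas of this section are classical; see \cite{kolchin,ostrowski}.

\begin{lemma}\label{lem:count}
Let $\delta_1,\dots,\delta_d$ be commuting derivations of a field of characteristic
zero, and let $F$ be a subfield stable under them. If the derivatives
$\delta^\alpha g$ of an element $g$ are algebraically dependent over $F$, then
\[
 \trdeg_F F(\delta^\alpha g:|\alpha|\le k)=O(k^{d-1}).
\]
\end{lemma}

\begin{proof}
Take a relation $P[g]=0$ of least total degree. Let $\delta^\gamma g$ be the largest
derivative occurring in it, in the graded lexicographic order. By minimality, the
partial derivative of $P$ in this variable has a nonzero value $S$ at $g$. For
$\beta\ne0$, applying $\delta^\beta$ to the relation expresses
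$S\,\delta^{\gamma+\beta}g$ through smaller derivatives. So for $k\ge|\gamma|$ the
transcendence degree is at most $\binom{k+d}d-\binom{k-|\gamma|+d}d$.
\end{proof}

\begin{lemma}[Hilbert's count]\label{lem:hilbert}
Let $g$ have a formula on $U\subset\R^n$ in which each block is of finite type, or
has fewer than $n$ variables, or has $n$ variables and satisfies an algebraic
differential equation. Then the Taylor series of $g$ at any point of $U$ satisfies
an algebraic differential equation.
\end{lemma}

\begin{proof}
Let $K_k$ be the field generated over $\R$ by the $u_i$ and by the $\varphi_\alpha$,
$|\alpha|\le k$, of all blocks. Differentiating \eqref{eq:formula} and inverting the
Jacobian shows that the first derivatives of the $u_i$ lie in $K_1$. Hence
differentiation maps $K_k$ into $K_{k+1}$, and $\partial^\alpha g\in K_{|\alpha|}$.

For each block, the derivatives of order at most $k$ of its own Taylor series have
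transcendence degree $O(k^{n-1})$. This is clear for the first two kinds of block
and follows from Lemma~\ref{lem:count} for the third. Algebraic relations survive
the substitution of $v$, so $\trdeg_\R K_k=O(k^{n-1})$. For large $k$ this is less
than the number $\binom{k+n}n$ of derivatives of $g$ of order at most $k$.
\end{proof}

\section{The parameter derivatives}\label{sec:param}

We consider four series $f(x,t)=\sum_{j\ge0}c_j(t)x^j$ with parameters
$t=(t_1,\dots,t_d)$:
\[
\begin{array}{lll}
 \text{(B)}& t=(a,b),& c_j=\dfrac{(1-b)_j}{j!\,(a+j)};\\[3mm]
 \text{(B$'$)}& t=a,&\text{the same $c_j$, with $b>0$ fixed, $b\notin\Z$};\\[1mm]
 \text{(G)}& t=a,& c_j=\dfrac{(-1)^j}{j!\,(a+j)};\\[3mm]
 \text{(H)}& t=(a_1,\dots,a_r,b_1,\dots,b_s),&
 c_j=\dfrac{(a_1)_j\cdots(a_r)_j}{j!\,(b_1)_j\cdots(b_s)_j}.
\end{array}
\]
In (H) we assume $s\ge1$ and $r\le s+1$, and $f={}_rF_s$. In the other cases the
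beta or gamma distribution function is $x^af/G$, and
\begin{equation}\label{eq:first-order}
 x\,\partial_xf+af=w .
\end{equation}
Here $G=\mathrm B(a,b)$ and $w=(1-x)^{b-1}$ in (B) and (B$'$), while $G=\Gamma(a)$
and $w=e^{-x}$ in (G).

In all four series, each coefficient has a pole which the earlier ones lack. The
following lemma deals with the residue at that pole.

\begin{lemma}\label{lem:poch}
Fix $k$ and $e\in\{1,-1\}$. For all large $j$, the functions
$z^i\partial_z^{\,l}\bigl[(z)_j^{\,e}\bigr]$, $0\le i,l\le k$, are linearly
independent over $\R$.
\end{lemma}

\begin{proof}
Let $V$ be the finite-dimensional space spanned by the operators
$z^i\partial_z^{\,l}$, $0\le i,l\le k$. Suppose that for infinitely many $j$ some
nonzero member of $V$ annihilates $(z)_j^{\,e}$. By Gauss's formula,
\[
 g_j(z):=\frac{(z)_j}{(j-1)!\,j^{z}}\longrightarrow\frac1{\Gamma(z)}
\]
locally uniformly in the complex plane. The substitution
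$\partial_z\mapsto\partial_z+e\log j$ is an automorphism of $V$, so a nonzero member
of $V$ annihilates $g_j^{\,e}$. Normalise these operators and pass to a convergent
subsequence. The limit is a nonzero operator annihilating $\Gamma^{-e}$ on
$\operatorname{Re}z>0$, contrary to H\"older's theorem.
\end{proof}

\begin{proposition}\label{prop:indep}
In each of the four cases, the series $\partial_t^\alpha f\in\R(t)[[x]]$ are
algebraically independent over $\R(t,x)$.
\end{proposition}

\begin{proof}
Reorder the parameters, and use $1-b$ in place of $b$ in case (B). Then for $j\ge1$
the coefficient $c_j$ has a simple pole along a hyperplane $t_1=\theta_j$ along
which $c_0,\dots,c_{j-1}$ have none. The hyperplane is $b_1=1-j$ in case (H) and
$a=-j$ otherwise. The residue $R_j$ is a nonzero constant times
$\prod_{i=2}^d(t_i)_j^{\,e_i}$, with $e_i=\pm1$.

Suppose that $P[f]=0$, where $P\ne0$ is a polynomial over $\R[t,x]$ in variables
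$Y_\alpha$ standing for $\partial_t^\alpha f$, of least total degree in these
variables. The series $(\partial P/\partial Y_\alpha)[f]$ are then not all zero, so
\[
 \sum_\alpha\frac{\partial P}{\partial Y_\alpha}[f]\;\partial_t^\alpha
 =x^{m}\Lambda+O(x^{m+1})
\]
for some $m\ge0$ and some nonzero differential operator $\Lambda$ in $t$ with
rational coefficients. Let $j>m$ and $f_j=\sum_{i<j}c_ix^i$. Taylor's formula for
$P$ at $f$ gives
\[
 P[f_j]=-x^{j+m}\,\Lambda c_j+O(x^{j+m+1}),
\]
since the nonlinear terms are $O(x^{2j})$. The left side involves only
$c_0,\dots,c_{j-1}$. Hence $\Lambda c_j$ has no pole along $t_1=\theta_j$. This
remains true after clearing the denominators of $\Lambda$.

Write $\Lambda=\sum_{i\le l}\Lambda_i\partial_{t_1}^{\,i}$, where the $\Lambda_i$
have polynomial coefficients and differentiate only in $t_2,\dots,t_d$, and
$\Lambda_l\ne0$. The coefficient of $(t_1-\theta_j)^{-l-1}$ in $\Lambda c_j$ is
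\[
 (-1)^l\,l!\;\bigl(\Lambda_l|_{t_1=\theta_j}\bigr)R_j .
\]
For large $j$ the operator $\Lambda_l|_{t_1=\theta_j}$ is nonzero, and its order and
degree are bounded independently of $j$. Products of linearly independent functions
of separate variables are linearly independent. So Lemma~\ref{lem:poch} shows that
this coefficient is nonzero for large $j$. (For $d=1$ it is simply a product of
nonzero numbers.) This is a contradiction.
\end{proof}

We shall need this independence at other base points, and over larger fields. At a
point $(x_0,t_0)$ put
\[
 \cK=\Frac\R[[x-x_0,t-t_0]],\qquad \cC=\Frac\R[[t-t_0]],\qquad \cF=\cC(x).
\]
Since $\cK\subset\cC((x-x_0))$, the kernel of $\partial_x$ in $\cK$ is $\cC$. For
$g\in\cK$ let
\[
 \tau_g(k):=\trdeg_{\cF}\cF(\partial^\alpha g:|\alpha|\le k),
\]
where the derivatives are taken in all $d+1$ variables.

\begin{lemma}\label{lem:wronski}
\begin{enumerate}
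\item[(i)] For every field $F\supset\R(t)$, the series $\partial_t^\alpha f$ are
algebraically independent over $F(x)$ in $F((x))$.
\item[(ii)] If $g$ is analytic on a connected open set, then $\tau_g(k)$ does not
depend on the base point.
\item[(iii)] In the interior of the domain of convergence,
$\tau_f(k)\ge\binom{k+d}d$. In cases \textup{(B), (B$'$), (G)} the distribution
function $g=x^af/G$ satisfies $\tau_g(k)\ge\binom{k+d}d-2$ at such points with $x$
and the parameters positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Elements of a differential field are linearly dependent over its constants exactly
when their Wronskian vanishes. So, if $F$ is the field of constants of $\partial_x$,
then $g_1,\dots,g_m$ are algebraically dependent over $F(x)$ exactly when the
Wronskian in $x$ of some finite family of distinct monomials in $x,g_1,\dots,g_m$
vanishes. This condition is unchanged by extension of the constants and by analytic
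continuation. With Proposition~\ref{prop:indep}, this gives (i), (ii) and the first
claim of (iii). For the second claim, $f=Gx^{-a}g$ and $G\in\cC$, so the derivatives
of $f$ of order at most $k$ are rational over $\cF$ in $x^a$, $\log x$ and the
derivatives of $g$ of order at most $k$.
\end{proof}

\begin{remark}[Antecedents]
Case (G) of Proposition~\ref{prop:indep} is in substance the theorem of Johnson,
Reinhart and Rubel \cite{jrr} that the incomplete gamma function satisfies no
algebraic differential equation in its shape parameter. Parameterised differential
Galois theory is designed for statements of this kind \cite{cassidy_singer,arreche},
and we regard the proposition as a tool rather than a main result. The device of
truncating the series and watching for a new singularity goes back to Hurwitz
\cite{hurwitz} and Ostrowski \cite{ostrowski}.
\end{remark}

\section{The beta and gamma medians}\label{sec:median}

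In cases (B), (B$'$) and (G), let $m_\lambda(t)$ be the quantile of a fixed level
$\lambda\in(0,1)$. It is analytic for positive parameters. Put $t_*=(0,b_0)$ with
any $b_0>0$ in case (B), and $t_*=0$ otherwise. Let $\cO$ be the ring of analytic
germs at $t_*$, and let $\cM$ be its field of fractions.

A quantile describes a single level set of the distribution function, so
Proposition~\ref{prop:indep} does not apply to it directly. As $a\downarrow0$,
however, the quantile is exponentially small, and an exponentially small quantity
behaves like an independent variable.

\begin{theorem}[Differential transcendence of the quantiles]\label{thm:median}
In cases \textup{(B), (B$'$), (G)}, no nonzero differential polynomial with
coefficients in $\cO$ vanishes at $m_\lambda$ for all $t$ near $t_*$ with $a>0$. In
particular, $m_\lambda$ satisfies no algebraic differential equation on any open set
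of positive parameters.
\end{theorem}

\begin{proof}
The second statement follows from the first by analytic continuation. Suppose that
$P\ne0$ has coefficients in $\cO$ and $P[m_\lambda]=0$.

\emph{The quantile near $a=0$.} Write $af=1+aS$, where $S=\sum_{j\ge1}c_jx^j$ is
analytic near $(x,t)=(0,t_*)$. Then
\[
 \chi:=\frac1a\log(af)=\sum_{j\ge1}\frac{(-a)^{j-1}}j\,S^j
\]
is analytic there and vanishes at $x=0$. So $y=xe^{\chi}$ has an analytic inverse
$x=Q(y,t)=y+O(y^2)$. The function $aG$ is analytic at $t_*$ and equals $1$ when
$a=0$. Hence
\[
 \ell:=\frac1a\log(\lambda aG)\in\frac{\log\lambda}a+\cO ,
 \qquad e^{\ell}=O(\lambda^{1/a})\quad(a\downarrow0).
\]
The equation $x^af/G=\lambda$ says that $y=e^\ell$. Therefore
$m_\lambda(t)=Q(e^{\ell(t)},t)$ for $t$ near $t_*$ with $a>0$.

\emph{Freeing the variable $y$.} The derivations
\[
 \delta_i:=\frac{\partial}{\partial t_i}
 +\frac{\partial\ell}{\partial t_i}\;y\frac{\partial}{\partial y}
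\]
commute, and $\partial_t^\alpha m_\lambda=(\delta^\alpha Q)(e^\ell,t)$. Let $Z(y,t)$
be the result of substituting the $\delta^\alpha Q$ into $P$. It is an analytic germ
divided by a power of $a$, and $Z(e^\ell,t)=0$.

We claim that $Z=0$. Otherwise $a^iZ=y^j\bigl(z(t)+O(y)\bigr)$ for some $i,j$ and
some nonzero $z\in\cO$. In case (B), fix $b$ near $b_0$ so that $z$ is a nonzero
function of $a$. Putting $y=e^\ell$ gives $z=O(\lambda^{1/a})$ as $a\downarrow0$,
which a nonzero analytic germ cannot satisfy.

\emph{Recovering $f$.} Now work in $\cM((y))$, and denote the element $Q$ of this
field by $x$. We have shown that the $\delta^\alpha x$ are algebraically dependent
over $\cM$. Since $x=y+O(y^2)$, the field equals $\cM((x))$. Let $\partial_i$
differentiate the coefficients of a series in $x$ with respect to $t_i$. Then
\begin{equation}\label{eq:twist}
 \delta_i=\partial_i+(\delta_ix)\,\partial_x ,
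\end{equation}
because both sides are $x$-adically continuous derivations which agree on $\cM$ and
on $x$. Put
\[
 E_k:=\cM\bigl(\chi,\;f,\;w,\;\log(1-x),\;\delta^\alpha x:|\alpha|\le k\bigr).
\]
By Lemma~\ref{lem:count}, $\trdeg_\cM E_k=O(k^{d-1})$.

From $y=xe^\chi$ and $af=e^{a\chi}$ we obtain
\[
 \delta_i\chi=\frac{\partial\ell}{\partial t_i}-\frac{\delta_ix}x,\qquad
 \delta_i(af)=af\,\delta_i(a\chi).
\]
Also $\delta_iw$ and $\delta_i\log(1-x)$ lie in $E_1$. Thus
$\delta_iE_k\subset E_{k+1}$.

We show by induction that $\partial_t^\alpha f\in E_k$ for $|\alpha|\le k$. This is
clear for $k=0$; assume it for $k$, and let $|\alpha|=k$. All parameter derivatives
of $w$ lie in $E_0$, so \eqref{eq:first-order} gives
$x\,\partial_x\partial_t^\alpha f=\partial_t^\alpha(w-af)\in E_k$. By
\eqref{eq:twist},
\[
 \partial_i\partial_t^\alpha f
 =\delta_i\partial_t^\alpha f-(\delta_ix)\,\partial_x\partial_t^\alpha f\in E_{k+1},
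\]
which completes the induction. Lemma~\ref{lem:wronski}(i) now gives
$\trdeg_\cM E_k\ge\binom{k+d}d$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:median}
Fix $\lambda\in(0,1)$.
\begin{enumerate}
\item[(i)] The beta quantile $m_\lambda(a,b)$ has no $1$-formula on any open set.
This remains so if we admit all blocks of two variables which satisfy an algebraic
differential equation.
\item[(ii)] For fixed $b>0$, the function $a\mapsto m_\lambda(a,b)$ satisfies an
algebraic differential equation if and only if $b$ is an integer.
\item[(iii)] On no interval does the gamma quantile have a formula in which each
block either is of finite type, or is meromorphic in the whole plane and applied
directly to $a$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:median} and Lemma~\ref{lem:hilbert} with
$n=2$. In (ii), non-integer $b$ is case (B$'$). For integer $b$,
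$I_x(a,b)=x^a\sum_{j<b}(a)_j(1-x)^j/j!$. The quantile then has an implicit formula
with blocks of finite type, and Lemma~\ref{lem:hilbert} applies with $n=1$.

For (iii), start from the field of meromorphic functions which are real on $\R$.
Adjoin the $u_i$ and all the $\varphi_\alpha$ of the blocks of finite type. As in
Lemma~\ref{lem:hilbert}, the extension is closed under differentiation and has
finite transcendence degree. So $m_\lambda$ annihilates a nonzero differential
polynomial with entire coefficients, on the interval and hence on $(0,\infty)$. This
contradicts Theorem~\ref{thm:median}.
\end{proof}

\begin{remark}[Relation to earlier work]
The blocks admitted in (i) include $\Gamma$, the gamma median, the incomplete gamma
function and the Bessel function $J_\nu(x)$, nested or inverted in any nondegenerate
way. In particular no formula of this kind in terms of gamma medians can be exact
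for the beta median; the two medians are compared in \cite{lyon_gamma}. The closest
result on the median known to us is that of Nowakowski \cite{nowakowski}, by which it
is irrational for unequal integers $a,b$. The theorem of \cite{jrr} concerns
differentiation at fixed $x$, and does not address a level curve.

Cases (G) and (B$'$) with $b=\frac12$ also show that the chi-square quantiles, and
the nonzero Student quantiles, satisfy no algebraic differential equation in the
number of degrees of freedom.
\end{remark}

\section{The tail needs three variables}\label{sec:tail}

Keep the fields $\cC\subset\cF\subset\cK$ of Section~\ref{sec:param}, with $d\ge1$.
Write $\partial_0=\partial_x$ and $\partial_i=\partial_{t_i}$. Let
$\cD=\cK[\partial_0,\dots,\partial_d]$ be the ring of linear differential operators,
and $\cD_k$ the space of those of order at most $k$. The associated graded ring is
the polynomial ring $\cK[\xi_0,\dots,\xi_d]$ of principal symbols.

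A solution of an ordinary differential equation along a vector field depends on
arbitrary functions of $d$ variables. The next lemma says that this freedom cannot
be shared between different directions.

\begin{lemma}[Transversality]\label{lem:transversal}
Let $\eta_1,\dots,\eta_m$ be elements of a left $\cD$-module with $D_i\eta_i=0$,
where each $D_i\in\sum_j\cK\partial_j$ lies outside $\cK\partial_0$. If
$\eta\in\sum_i\cK\eta_i$ is annihilated by a nonzero operator in $\cK[\partial_0]$,
then
\[
 \dim_\cK\cD_k\eta=O(k^{d-1}).
\]
\end{lemma}

\begin{proof}
We may assume $m\ge1$ and $\eta\ne0$. Filter $M=\sum_i\cD\eta_i$ by
$M_k=\sum_i\cD_k\eta_i$, with $M_{-1}=0$. The graded module $\gr M$ is generated by
the classes of the $\eta_i$, and the symbol of $D_i$ annihilates the class of
$\eta_i$. So the symbol $\sigma$ of $D=D_1\cdots D_m$ annihilates $\gr M$. This
means that
\begin{equation}\label{eq:gain}
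 DM_k\subset M_{k+m-1}.
\end{equation}

Give $\cD\eta$ the filtration induced from $M$. Its graded module is a submodule of
$\gr M$. By Hilbert's basis theorem it is generated by the leading forms of finitely
many elements $B_1\eta,\dots,B_l\eta$. Let $c$ be the largest order of the $B_i$.
Each element of $\cD\eta\cap M_k$ is congruent, modulo $\cD\eta\cap M_{k-1}$, to a
sum $\sum_iC_iB_i\eta$ with $C_i\in\cD_k$. By induction on $k$,
\begin{equation}\label{eq:rees}
 \cD\eta\cap M_k\subset\cD_{k+c}\,\eta .
\end{equation}

Take $e=c+1$. Since $\eta\in M_0$, \eqref{eq:gain} gives $D^e\eta\in M_{em-e}$, and
then \eqref{eq:rees} gives $D^e\eta\in\cD_{em-1}\eta$. Hence $\eta$ is annihilated
by an operator with principal symbol $\sigma^e$. By hypothesis it is also
annihilated by one with principal symbol $\xi_0^r$, for some $r$.

It follows that $\dim\cD_k\eta$ is at most the dimension of the part of degree at
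most $k$ of $\cK[\xi]/(\xi_0^r,\sigma^e)$. Filtered by the powers of $\xi_0$, this
ring has $r$ layers. Each is a quotient of
$\cK[\xi_1,\dots,\xi_d]/(\bar\sigma^e)$, where $\bar\sigma=\sigma|_{\xi_0=0}$. As no
$D_i$ lies in $\cK\partial_0$, we have $\bar\sigma\ne0$. So each layer contributes
$O(k^{d-1})$.
\end{proof}

\begin{theorem}[A criterion]\label{thm:criterion}
Let $g$ be the Taylor series at $(x_0,t_0)$ of a function of $d+1$ variables which
has a $d$-formula near that point. If $g$ is annihilated by a nonzero operator in
$\cF[\partial_x]$, then $\tau_g(k)=O(k^{d-1})$.
\end{theorem}

\begin{proof}
\emph{Linearisation.} Let $\Omega=\Omega_{\cK/\cF}$ be the $\cK$-space of K\"ahler
differentials. In characteristic zero, elements of $\cK$ are algebraically
independent over $\cF$ exactly when their differentials are linearly independent
\cite[Thm 16.14]{eisenbud}. Each $\partial_i$ preserves $\cF$, and the rule
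\[
 \partial_i(u\,\dd v)=(\partial_iu)\,\dd v+u\,\dd(\partial_iv)
\]
makes $\Omega$ a left $\cD$-module \cite{johnson}. Thus
$\tau_g(k)=\dim\cD_k\,\dd g$. Since $\dd$ is $\cF$-linear, the operator which
annihilates $g$ also annihilates $\dd g$.

\emph{The variation of a block.} For a block $\varphi$ with argument
$v=(v^1,\dots,v^m)$ put
\[
 \omega_\alpha:=\dd\varphi_\alpha-\sum_{l=1}^m\varphi_{\alpha+e_l}\,\dd v^l ,
\]
where $e_l$ is the $l$th unit multi-index. The chain rule reads
$\partial_i\varphi_\alpha=\sum_l\varphi_{\alpha+e_l}\partial_iv^l$. When it is
inserted in $\partial_i\omega_\alpha$, the terms containing $\dd(\partial_iv^l)$
cancel, and there remains
\begin{equation}\label{eq:variation}
 \partial_i\omega_\alpha=\sum_{l=1}^m(\partial_iv^l)\,\omega_{\alpha+e_l}.
\end{equation}

The coordinates lie in $\cF$, so their differentials vanish. Applying $\dd$ to
\eqref{eq:formula} therefore shows that the Jacobian matrix maps the vector of the
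remaining $\dd u_i$ to the vector of the forms $\omega_0$ of the blocks. The
Jacobian determinant has nonzero constant term. Hence $\dd g$ is a $\cK$-linear
combination of these forms $\omega_0$.

\emph{Three kinds of block.} Suppose first that $\varphi$ is of finite type. The
$\varphi_\alpha$ and $v^l$ generate a field of finite transcendence degree, so the
$\omega_\alpha$ span a finite-dimensional space. By \eqref{eq:variation} this space
is a $\cD$-submodule. Let $\Omega'$ be the sum of these submodules over all blocks
of finite type.

Suppose next that $m\le d$ and $\partial_0v^l=0$ for every $l$. Then the $v^l$ and
$\varphi_0$ lie in $\cC$, so $\omega_0=0$.

In the remaining case, $m\le d$ and some $\partial_0v^l$ is nonzero. The conditions
$Dv^1=\dots=Dv^m=0$ are at most $d$ linear equations for the $d+1$ coefficients of
$D\in\sum_j\cK\partial_j$. They have a nonzero solution, and it cannot lie in
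$\cK\partial_0$. By \eqref{eq:variation}, $D\omega_0=0$.

Lemma~\ref{lem:transversal} therefore applies to the class of $\dd g$ in
$\Omega/\Omega'$. It gives $\tau_g(k)\le\dim\Omega'+O(k^{d-1})$.
\end{proof}

\begin{theorem}[No smooth superposition]\label{thm:tail}
On every nonempty open subset of their domains, the following hold.
\begin{enumerate}
\item[(i)] The function $I_x(a,b)$ of three variables has no $2$-formula. Neither
has its inverse $(\lambda,a,b)\mapsto m_\lambda(a,b)$.
\item[(ii)] As functions of $(x,a)$, the gamma distribution function, and $I_x(a,b)$
with a fixed non-integer $b>0$, have no $1$-formula.
\item[(iii)] For $s\ge1$ and $r\le s+1$, the sum of the series ${}_rF_s$, as a
function of its argument and its $r+s$ parameters, has no $(r+s)$-formula.
\end{enumerate}
\end{theorem}

\begin{proof}
The beta and gamma distribution functions are annihilated, respectively, by
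\[
 x(1-x)\partial_x^2-\bigl[(a-1)(1-x)-(b-1)x\bigr]\partial_x,
 \qquad x\partial_x^2-(a-1-x)\partial_x .
\]
With $\vartheta=x\partial_x$, the function ${}_rF_s$ is annihilated by
$\vartheta\prod_j(\vartheta+b_j-1)-x\prod_i(\vartheta+a_i)$. In each case a
$d$-formula would give $\tau(k)=O(k^{d-1})$ by Theorem~\ref{thm:criterion}, contrary
to Lemma~\ref{lem:wronski}(iii). Finally $\partial m_\lambda/\partial\lambda>0$, so
a $2$-formula for the inverse could be solved for $\lambda$ and would give one for
$I_x(a,b)$.
\end{proof}

\begin{remark}[Position within Hilbert's problem]
Some smoothness is necessary. By the theorems of Arnold and Kolmogorov
\cite{arnold,kolmogorov}, every continuous function on a cube is a superposition of
continuous functions of one variable and addition. In the other direction, Hilbert
\cite{hilbert} observed that some analytic functions of three variables are not
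analytic superpositions of functions of two, and Vitushkin proved existence theorems
of this kind for finite smoothness; see \cite{vitushkin}.

Ostrowski's explicit example $\sum_jx^jj^{-z}$ \cite{ostrowski} satisfies no
algebraic differential equation, and Theorem~\ref{thm:median} places the beta median
beside it. Within Beloshapka's theory of analytic complexity \cite{beloshapka},
Stepanova \cite{stepanova} constructed functions of two variables which satisfy such
an equation and still have infinite complexity. So the failure of the converse of
Lemma~\ref{lem:hilbert} is known.

The tools above are also standard. The module of differentials is Johnson's
\cite{johnson}, and Lemma~\ref{lem:transversal} is an instance of the calculus of
characteristic varieties \cite{bjork}. What we believe to be new is the criterion
and its conclusion: the classical distribution functions and hypergeometric
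functions are themselves examples, in every number of variables from two onwards.
\end{remark}

\section{The central expansions}\label{sec:central}

Theorem~\ref{thm:criterion} concerns formal series, so it also applies at infinite
sample size. For real $L$ put $a=Lp+\delta$, $b=Lq-\delta+1$ and
$T_L(\delta;p)=2I_p(a,b)-1$. When $L$ and $a$ are integers, this equals
$2\Pr\{\Bin(L,p)\ge Lp+\delta\}-1$. By \cite[Thm 4.1 and Remark 4.2]{elezovic}, as
$L\to\infty$,
\begin{equation}\label{eq:central}
 T_L(\delta;p)\sim\frac1{\sqrt{2\pi Lpq}}\sum_{j\ge0}\frac{\Psi_j(\delta;p)}{L^j},
 \qquad\Psi_0=1-2\delta-\frac{q-p}3 ,
\end{equation}
uniformly on compact subsets of $0<p<1$, $\delta\in\R$. Each $\Psi_j$ is a
polynomial in $\delta$ whose coefficients are rational in $p$ and regular on
$(0,1)$.

\begin{theorem}[Finite order for the tail]\label{thm:central}
Let $0<p_0<1$, and let $\Theta(\eps,p,\delta)$ have a $2$-formula on a neighbourhood
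of $(0,p_0,\delta_0)$. Then there is an $r$ such that, for no neighbourhood $V$ of
$(p_0,\delta_0)$, does
\[
 T_L(\delta;p)-\Theta(L^{-1/2},p,\delta)=O(L^{-r})
\]
hold uniformly for integers $L\to\infty$ and $(p,\delta)\in V$ with
$Lp+\delta\in\Z$.
\end{theorem}

\begin{proof}
Put $\eps=L^{-1/2}$. Let $\widehat T$ be the right side of \eqref{eq:central},
expanded as a formal power series at $(0,p_0,\delta_0)$.

\emph{The formal series.} We show that $\widehat T$ is not the Taylor series of
$\Theta$. Replace the coordinate $p$ by $\rho=a/L=p+\eps^2\delta$. This change and
its inverse are polynomial, so they preserve $2$-formulae. The parameters
$t=(\eps,\rho)$ now depend only on $(a,b)$, and $\delta$ plays the role of $x$. Put
\[
 W=\Bigl(1-\frac{\eps^2\delta}{\rho}\Bigr)^{\rho/\eps^2-1}
   \Bigl(1+\frac{\eps^2\delta}{1-\rho}\Bigr)^{(1-\rho)/\eps^2},
 \qquad J(\delta,t)=\int_0^\delta W\,d\delta .
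\]
Both functions are analytic across $\eps=0$, where $W=1$ and $J=\delta$. The beta
density at $p=\rho-\eps^2\delta$ is $W$ times a function of $t$. So for small
$\eps>0$,
\[
 T_L=A(t)+C(t)\,J(\delta,t),
\]
with $A$ and $C$ analytic and $C\ne0$. Taking $\delta=0$ and $\delta=1$ in
\eqref{eq:central} shows that $A$ and $C$ have expansions in powers of $\eps$ with
coefficients analytic in $\rho$. Hence $\widehat T=\widehat A+\widehat CJ$ with
$\widehat A,\widehat C\in\cC$. Here $\widehat C\ne0$, because $\Psi_0$ depends on
$\delta$. In particular $\tau_{\widehat T}=\tau_J$.

By Lemma~\ref{lem:wronski}(ii), we may compute $\tau_J$ at a nearby point with
$\eps>0$. There the coordinates $(\delta,\eps,\rho)$ and $(p,a,b)$ define the same
fields $\cC$ and $\cF$, and their Jacobian matrix has entries in $\cF$. Moreover $J$
is an invertible affine function of $I_p(a,b)$ over $\cC$. So
Lemma~\ref{lem:wronski}(iii) gives
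\[
 \tau_{\widehat T}(k)=\tau_J(k)\ge\binom{k+2}2-2 .
\]
On the other hand, $\widehat T$ is annihilated by
$\partial_\delta^2-(\partial_\delta W/W)\,\partial_\delta$, whose coefficients are
rational. By Theorem~\ref{thm:criterion}, it is not the Taylor series of $\Theta$.

\emph{The lattice.} Return to the coordinates $(\eps,p,\delta)$, and let
$g_i(p,\delta)$ be the coefficient of $\eps^i$ in the expansion of $T_L-\Theta$.
Some $g_j$ has a nonzero Taylor series at $(p_0,\delta_0)$. Take $r=(j+1)/2$.

Given a small open $V$, let $i\le j$ be least with $g_i\not\equiv0$ on $V$, and
choose $(p_1,\delta_1)\in V$ with $g_i(p_1,\delta_1)\ne0$. There are $p_L\to p_1$
with $Lp_L+\delta_1\in\Z$. At the points $(p_L,\delta_1)$ the difference is
asymptotic to $g_i(p_1,\delta_1)L^{-i/2}$, which is not $O(L^{-r})$.
\end{proof}

For the median we have to pass from the function to its expansion. We use a standard
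property of Borel summation; compare \cite{mitschi_sauzin}. Let $\cA$ be the set of
germs at $s=+\infty$ of the form
\[
 c+\int_0^\infty e^{-sz}g(z)\,dz ,
\]
where $g$ is analytic on $[0,\infty)$, including at $0$, and grows at most
exponentially.

\begin{lemma}\label{lem:borel}
If $\theta_1,\dots,\theta_m\in\cA$ and $Z$ is analytic at
$(\theta_1(\infty),\dots,\theta_m(\infty))$, then
$Z(\theta_1,\dots,\theta_m)\in\cA$. An element of $\cA$ which is $O(s^{-r})$ for
every $r$ is zero.
\end{lemma}

\begin{proof}
Expand $Z$ in its power series. The sum of the absolute values of its coefficients
of degree $n$ grows at most geometrically. A monomial of degree $n\ge1$ in the
$\theta_i-\theta_i(\infty)$ is the Laplace transform of an $n$-fold convolution of
the $g_i$. If $|g_i(z)|\le Ce^{Cz}$, this convolution is bounded on $[0,\infty)$ by
$C^ne^{Cz}z^{n-1}/(n-1)!$. On a thin convex complex neighbourhood of any $[0,R]$ it
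is holomorphic and bounded by $C_R^n|z|^{n-1}/(n-1)!$. So the series of convolutions
converges to an analytic function of exponential growth, and may be integrated
termwise for large $s$.

For the second claim, Watson's lemma shows that $c$ and all Taylor coefficients of
$g$ at $0$ vanish. Hence $g=0$.
\end{proof}

\begin{theorem}[Finite order for the median]\label{thm:series}
Put $s=a+b$, $h=1/s$, $p=a/s$, and let $0<p_0<1$.
\begin{enumerate}
\item[(i)] The beta median $m$ is a smooth function of $(h,p)$ up to $h=0$, and its
Taylor series at $(0,p_0)$ satisfies no algebraic differential equation. Choi's
series $a-\frac13+\frac8{405a}+\cdots$ for the gamma median \cite{choi} satisfies
none either.
\item[(ii)] Let $\Theta(h,p)$ have, on a neighbourhood of $(0,p_0)$, a formula of
the kind admitted in Corollary~\ref{cor:median}\textup{(i)}. Then there is an $r$
such that, for no neighbourhood $V$ of $p_0$, does $m-\Theta=O(s^{-r})$ hold
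uniformly for positive integers $a,b$ with $p\in V$ and $s\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{A Laplace integral.} We use the customary substitution for Ramanujan's
equation and for the incomplete beta integral \cite{watson,temme}. With
$x=e^v/(1+e^v)$, the beta law is proportional to $e^{-s\Phi}\,dv$, where
\[
 \Phi=-p\log\frac xp-q\log\frac{1-x}q .
\]
As a function of $v$, $\Phi$ is strictly convex, grows linearly, and has a
nondegenerate minimum $0$ at $x=p$. Let $v_-\le v_+$ be the solutions of $\Phi=z$,
and put $g(z,p)=\frac12\partial_z(v_++v_-)$. The $v_\pm$ are the values at
$\pm\sqrt{2z}$ of one analytic function, so $g$ is analytic on
$[0,\infty)\times(0,1)$. On either branch,
\[
 \partial_zv=\frac1{x-p},\qquad
 \partial_pv=\frac{v-\log(p/q)}{x-p},\qquad
 \frac{dx}{dv}=x(1-x).
\]
For $z\ge1$ we have $v_\pm=O(z)$, and $|x-p|$ is bounded below. So all derivatives
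of $g$ grow at most polynomially in $z$, locally uniformly in $p$.

Write $m=p+h\delta$. Equating the masses on the two sides of $m$ gives
\begin{equation}\label{eq:median-laplace}
 \int_0^\delta\frac{e^{-\Phi(p+hy)/h}}{(p+hy)(q-hy)}\,dy
 =\theta(h,p):=\int_0^\infty e^{-z}g(hz,p)\,dz ,
\end{equation}
where $\Phi$ is written as a function of $x$. The left side is analytic in
$(\delta,h,p)$ across $h=0$, where it equals $\delta/(pq)$. By the implicit function
theorem and the uniqueness of the median,
\[
 m=p+h\,Y(\theta,h,p)
\]
near $(0,p_0)$, with $Y$ analytic. The function $\theta$ is smooth for $h\ge0$, and
its Taylor coefficients in $h$ are analytic in $p$. The same therefore holds for
$m$. Furthermore,
\[
 \partial_h^i\partial_p^j\theta
 =s^{i+1}\int_0^\infty e^{-sz}z^i\,\partial_z^i\partial_p^jg(z,p)\,dz .
\]
After $i+1$ integrations by parts, this is seen to lie in $\cA$ for each fixed $p$.
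Also $h=1/s\in\cA$.

\emph{Proof of} (i). Suppose that the Taylor series of $m$ annihilates a nonzero
differential polynomial $P$ in the coordinates $(h,p)$. The Taylor coefficients in
$h$ of $P[m]$ are analytic in $p$ and have zero Taylor series at $p_0$, so they
vanish. For fixed $p$ near $p_0$, the function $P[m]$ is thus $O(s^{-r})$ for every
$r$. By Lemma~\ref{lem:borel} it belongs to $\cA$, and so it vanishes for large $s$.
By analyticity, $P[m]=0$ identically. The coordinates $(h,p)$ and $(a,b)$ are
rational functions of each other, so this contradicts Theorem~\ref{thm:median}.

For the gamma median divided by $a$, take $s=a$, $x=e^v$ and $\Phi=x-1-\log x$.
There is no parameter $p$, and $\partial_zv=1/(x-1)$, $dx/dv=x$ again give
polynomial growth. The integrand on the left of \eqref{eq:median-laplace} becomes
$e^{-\Phi(1+hy)/h}/(1+hy)$. The rest of the argument is unchanged.

\emph{Proof of} (ii). By Lemma~\ref{lem:hilbert} and (i), the Taylor series of
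$\Theta$ and $m$ at $(0,p_0)$ differ. Every $p_1\in(0,1)$ is a limit of ratios $a/s$
of integers with $s\to\infty$. So the last step of the proof of
Theorem~\ref{thm:central} applies, with $h$ in place of $\eps$.
\end{proof}

\begin{remark}[On the hypothesis at infinity]
Kerman's approximation is $(p-h/3)/(1-2h/3)$, which is smooth at $h=0$.
Theorem~\ref{thm:central} covers $2$-formulae in $\eps$, $p$ and the standardised
variable $\eps\delta/\sqrt{pq}$ which are valid near $(0,p_0,0)$; normal
approximations usually have this shape. Truncating the expansions attains any
prescribed finite order, so $r$ must depend on the formula. The hypothesis at
infinity cannot simply be dropped. The map $(a,b)\mapsto(a+b)^2+a$ is injective on
pairs of positive integers, so one smooth function of one variable can store all the
medians at such pairs.
\end{remark}

\section{Consequences for truncated moments}\label{sec:ladder}

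Let $R(k)$ be a polynomial in $k$ with coefficients in $\R[N,p]$. The map
\[
 H(k)\longmapsto kq\,H(k)-(N-k)p\,H(k+1)
\]
takes a monic polynomial of degree $j$ to a monic polynomial of degree $j+1$. Hence
there are a unique polynomial $H$ and a unique $\mu\in\R[N,p]$ such that $R-\mu$ is
the image of $H$. Since $(N-k)p\,b(k;N,p)=(k+1)q\,b(k+1;N,p)$, the sum telescopes:
\begin{equation}\label{eq:truncated}
\begin{aligned}
 \sum_{k\ge\nu}R(k)\,b(k;N,p)
 &=H(\nu)\,\nu q\,b(\nu;N,p)\\
 &\quad+\mu\,I_p(\nu,N-\nu+1).
\end{aligned}
\end{equation}
Summing from $k=0$ instead gives $\mu=\E R(X)$. This is the mechanism behind the
closed sums of \cite{diaconis_zabell} and the sum rule of \cite[Thm 3.2]{elezovic}.
With the binomial coefficient written through $\Gamma$, the right side of
\eqref{eq:truncated} defines a function $S_R(N,p,\nu)$ for real $0<\nu<N+1$ and
$0<p<1$.

\begin{corollary}\label{cor:ladder}
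If $\mu$ is the zero polynomial, then $S_R$ has a $1$-formula. Otherwise $S_R$ has
no $2$-formula on any open set. For $R=(k-Np)^m$, the first case occurs only when
$m=1$.
\end{corollary}

\begin{proof}
The mass term in \eqref{eq:truncated} is built by arithmetic from $\exp$, $\log$ and
$\Gamma$. If $\mu\ne0$, every open set has an open subset on which $\mu$ does not
vanish. A $2$-formula for $S_R$ would give one there for $I_p(\nu,N-\nu+1)$,
contrary to Theorem~\ref{thm:tail}. For $R=(k-Np)^m$ and $N=1$ we have
$\mu=pq^m+q(-p)^m$, which vanishes identically only for $m=1$.
\end{proof}

Thus, as a function of real $N$, $p$ and $\nu$, the tail term in the odd-moment
ladder of \cite{elezovic} cannot be removed for any $m\ge3$, whichever smooth
special functions of one or two variables are admitted.

\section{Concluding remarks}\label{sec:conclusion}

With real parameters, the binomial mass needs only functions of one variable, the
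beta median needs functions of two, and the binomial tail needs functions of three.
Both lower bounds rest on the poles of the coefficients in
Proposition~\ref{prop:indep}.

The results have three limitations. First, the proofs use Taylor series of all
orders, and we claim nothing about blocks of class $C^k$ with $k$ fixed. Second, for
the gamma median, which is itself a function of one variable,
Corollary~\ref{cor:median}(iii) does not exclude formulae in which $\Gamma$ is
applied to arbitrary subexpressions. Third, algebraic functions are among the
admitted blocks, so nothing follows about Hilbert's original question on the
equation of degree seven.

Theorem~\ref{thm:criterion} is not tied to the beta law. It applies to any solution
of a linear differential equation in $x$ whose coefficients are rational in $x$ and
the parameters. For such a function it suffices to prove that the parameter
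derivatives are algebraically independent over $\cF$, which is the kind of statement
that parameterised Galois theory \cite{cassidy_singer} is built to decide.

\end{document}
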